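# A Cubic Law for Structured Bandits with Composite and Anonymous Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial bandits in which each reward spreads over $d$ time slots, a non-oblivious adversary decides how it spreads, and the player sees only the total that arrives in each slot. For unrelated arms the regret grows as $T^{2/3}$, a rate usually explained by an analogy with switching costs. In this paper, we determine the minimax regret for every closed convex class of reward functions on $N$ arms that contains the constants and is invariant under adding constants. Up to factors polylogarithmic in $NT$ and an additive $O(d^{1/3}T^{2/3})$, it equals $T\,\omega((d/T)^{1/3})$. Here $\omega$ is a decision-estimation coefficient in which information is measured by the *cube* of reward differences instead of the square. As a consequence, an undelayed regret of $T^\rho$, $\rho\ge1/2$, becomes at most $T^{(1+2\rho)/3}$, and this exponent is attained. We also show that the analogy with switching costs fails in both directions: either problem can be polynomially harder than the other.

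## 1 Introduction

In the multi-armed bandit (MAB) problem, a player pulls one of $N$ arms in each of $T$ time slots and tries to earn as much as the best fixed arm. In many applications a reward cannot be traced to the pull that caused it. For example, a seller who changes a price sees the effect over several days, mixed with the effects of earlier prices. This is called composite and anonymous feedback.

Wang, Wang, and Huang (2021) introduced the version of this model with *non-oblivious delays*. The rewards are fixed in advance, but their timing may react to the player. They proved a regret bound of order $T^{2/3}$ and explained it by a comparison: each change of arm biases the observations by a bounded amount, so the delay resembles a switching cost. Wan, Sun, and Zhang (2022) confirmed that the exponent $2/3$ is optimal.

These bounds are tight when the arms are unrelated. Prices, doses and advertisements are usually related, through smoothness or shared features, and a player with many arms has to use this structure. Two questions then arise. What determines the regret of a structured problem under non-oblivious delays? Is the delay really a switching cost?

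We answer both. The answer to the first has a simple explanation. The adversary can hold back about $d$ units of reward, so a difference of size $x$ becomes visible only after about $d/x$ consecutive pulls. A drifting baseline turns each such round into a single noisy sample, and $1/x^2$ samples are needed. Detecting the difference therefore takes $d/x^3$ slots, where $1/x^2$ would suffice without delay. The difficulty is that a structured class mixes differences of many sizes. Each size needs its own round length, rounds of different lengths cannot run together, and the rewards change between them.

Our contributions are the following.

1. **Minimax regret.** We define the cubic modulus $\omega$ of a reward class and show that it characterizes the minimax regret, including the dependence on $d$ (Theorem 1). The policy behind the upper bound uses all round lengths. With no knowledge of $d$, it still attains the same rate in $T$ for every fixed $d$ (Theorem 2).

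2. **The price of delay.** For every class considered, $T$ delayed slots are worth at least $(T/d)^{2/3}$ undelayed slots, up to logarithms, and this cannot be improved (Theorems 5 and 6). We also obtain tight rates for Hölder and linear rewards (Theorem 4).

3. **Switching costs.** There are classes with regret $\tilde\Omega(T^{7/9})$ under delay and $\tilde O(T^{3/4})$ under switching costs. There are others with regret $\tilde O(T^{2/3})$ under delay and $\Omega(T^{3/4})$ under switching costs (Theorem 6).

### 1.1 Related Works

Pike-Burke et al. (2018) introduced aggregated anonymous feedback for stochastic bandits. Cesa-Bianchi et al. (2022) showed that the adversarial problem has regret $\tilde\Theta(\sqrt{dNT})$ when the delays are oblivious. For non-oblivious delays, Wang, Wang, and Huang (2021) obtained $O((d+\sqrt{N\log N})T^{2/3})$ without knowing $d$. Wan, Sun, and Zhang (2022) obtained $\tilde O(dN^{1/3}T^{2/3})$ and $\tilde\Omega(N^{1/3}T^{2/3})$. Their lower bound hides a reward gap in the undelivered rewards and covers its release with the multi-scale noise of Dekel et al. (2014). We build on both ideas, and extend them to hide differences of all sizes at once.

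For switching costs, mini-batching converts regret $T^\rho$ into $T^{1/(2-\rho)}$ (Arora, Dekel, and Tewari 2012). Wan, Sun, and Zhang (2022) state the same conversion for non-oblivious delays. We return to it in Remark 3.

Without delay, structured bandits are governed by the decision-estimation coefficient (Foster et al. 2021, 2022). Our modulus is modeled on its constrained version (Foster, Golowich, and Han 2023), which uses squared Hellinger distance. Our upper bound follows the information-theoretic analysis of Russo and Van Roy (2016), transferred to adversarial rewards by minimax duality as in Bubeck et al. (2015). The new step is a multi-scale inequality that controls an $L^3$ distance by the information gained (Lemma 2).

## 2 Structured Adversarial MAB with Non-oblivious Delays

We describe the model in Section 2.1 and state the characterization in Section 2.2. Sections 2.3 and 2.4 give its two halves with proof sketches. Complete proofs are in the appendix.

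### 2.1 Model Setting

There are $N\ge2$ arms and $T\ge2$ slots. The player knows $T$ and a reward class $\mathcal F\subseteq[0,1]^N$. Throughout, $\mathcal F$ is *admissible*, which means that:

- $\mathcal F$ is closed and convex, and contains $0$;
- if $f\in\mathcal F$, $c\in\mathbb R$ and $f+c\mathbf 1\in[0,1]^N$, then $f+c\mathbf 1\in\mathcal F$.

The second condition says that the class restricts only the differences between arms. Arbitrary, affine, concave, Lipschitz and monotone reward functions all form admissible classes.

Before the game, the adversary fixes the actual rewards $s(1),\dots,s(T)\in\mathcal F$, possibly at random. In slot $t$, having seen the pulls $a(1),\dots,a(t-1)$, it splits each $s_i(t)$ into $d$ nonnegative parts $r_{i,0}(t),\dots,r_{i,d-1}(t)$. We call $d$ the reward interval size. The player pulls $a(t)$ and observes
$$Z(t)\triangleq\sum_{\tau=0}^{\min\{d,t\}-1}r_{a(t-\tau),\tau}(t-\tau).$$
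The regret is
$$Reg(T)\triangleq\mathbb E\Big[\max_i\sum_{t=1}^Ts_i(t)-\sum_{t=1}^Ts_{a(t)}(t)\Big],$$
and $Reg^*_d(T)$ denotes its minimax value. For $\mathcal F=[0,1]^N$ this is the model of Wang, Wang, and Huang (2021), with arrivals indexed one slot earlier. The case $d=1$ is the undelayed problem.

A *round* is an interval $I$ of slots in which one arm $i$ is pulled. Write $s(I)$ for the average of $s(t)$ over $I$. The undelivered reward always lies in $[0,d]$, so every round satisfies
$$\Big|\frac1{|I|}\sum_{t\in I}Z(t)-s_i(I)\Big|\le\frac d{|I|}.\tag{1}$$

In bounds, $c$ and $C$ denote positive absolute constants. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(NT)$.

### 2.2 The Cubic Modulus

For a distribution $p$ on the arms, let $\|h\|_{r,p}\triangleq(\sum_ip_i|h_i|^r)^{1/r}$. The *cubic modulus* of $\mathcal F$ is
$$\omega(\delta)\triangleq\sup_{g\in\mathcal F}\ \inf_p\ \sup\Big\{\max_if_i-\langle p,g\rangle:\ f\in\mathcal F,\ \|f-g\|_{3,p}\le\delta\Big\}.$$
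A player who believes $g$ and samples from $p$ expects to earn $\langle p,g\rangle$. The modulus measures how much more may be available under a function $f$ that looks like $g$ on the sampled arms.

The function $\omega$ is nondecreasing and at most $1$. It also satisfies
$$\omega(\delta)\ge\min\{\delta,1\},\qquad\omega(\lambda\delta)\ge\lambda\,\omega(\delta)\quad\text{for }0<\lambda\le1.\tag{2}$$
For the first inequality, take $g=0$ and $f$ constant. For the second, replace $f,g$ by $\lambda f,\lambda g$.

Let $\Lambda\triangleq(\log^2(2T)\log(2N))^{1/3}$.

**Theorem 1.** *Let $\mathcal F$ be admissible, $2\le d\le T$ and $\delta=(d/T)^{1/3}$. Then*
$$\frac{c\,T\,(\omega(\delta)-4\delta)}{\log(2T)}-1\ \le\ Reg^*_d(T)\ \le\ C\Lambda\,T\,\omega(\delta).$$

The theorem needs no growth condition on $\omega$ and no symmetry of $\mathcal F$. It follows from Theorems 2 and 3 below.

**Remark 1.** The term $4\delta$ matters only for nearly trivial classes. Let $\Delta_f(i)\triangleq\max_jf_j-f_i$. Call $\mathcal F$ *$\Delta$-nontrivial* if it contains $f,f'$ with $\Delta_f(i)+\Delta_{f'}(i)\ge\Delta$ for all $i$, so that no arm is good for both. If this holds for a constant $\Delta>0$, then Theorem 3(b) absorbs the term, and $Reg_d^*(T)=\tilde\Theta(T\omega(\delta))$.

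### 2.3 DRS Algorithm

We first give a policy for a player who has a prior over adversaries. The minimax theorem then removes the prior. Let $i^*$ be the best arm in hindsight, with ties broken by index.

The Dyadic Round-Size (DRS) policy is shown in Algorithm 1. It divides time into epochs of $H=2^{J-1}$ slots and cuts each epoch into rounds by random halving. The halving probabilities make every dyadic subinterval of the epoch a round with probability exactly $1/J$.

Within an epoch, all arms are drawn from one distribution $p$. Given an accuracy $\bar\delta$, set $\kappa=2\omega(\bar\delta)$. If $q$ is the posterior law of $i^*$, we choose $p$ so that
$$\sum_bq_bf^b_b-\langle p,g\rangle\le3\kappa+\frac{5\kappa}{\bar\delta^2}\sum_bq_b\|f^b-g\|_{3,p}^2\qquad\text{for all }g,f^1,\dots,f^N\in\mathcal F.\tag{3}$$
Lemma 1 shows that such a $p$ exists.

> **Algorithm 1: Dyadic Round-Size (DRS)**
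>
> **Input:** a prior over adversaries, $\bar\delta$, $H$.
>
> 1. For each of the $\lfloor T/H\rfloor$ epochs:
>    - compute the posterior $q$ of $i^*$ from the records so far;
>    - choose $p$ satisfying Eq. (3);
>    - run Play(epoch).
> 2. Pull arm 1 in the remaining slots.
>
> **Play($I$)**, for an interval of length $2^k$:
>
> - With probability $1/(k+1)$, draw $i\sim p$ and pull it throughout $I$. Then draw a bit $Y$ with mean $\min\{1,\frac1{|I|}\sum_{t\in I}Z(t)\}$, and record $(I,i,Y)$.
> - Otherwise, run Play on the left half of $I$ and then on the right half.

**Theorem 2.** *For every guess $d_0\in[1,T]$ there is a policy, depending only on $\mathcal F$, $T$ and $d_0$, such that for every $d\ge1$ and every adversary with interval size $d$,*
$$Reg(T)\le C\Lambda\Big(1+\frac{d^2}{d_0^2}\Big)\,T\,\omega\big((d_0/T)^{1/3}\big).$$

**Remark 2.** The choice $d_0=d$ gives the upper bound of Theorem 1. The choice $d_0=1$ needs no information about the reward interval and gives the same rate in $T$ for each fixed $d$. The proof uses the feedback only through Eq. (1). The policy is obtained by duality, and we make no claim of computational efficiency.

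*Proof Sketch of Theorem 2.* Let $g$ be the expected average reward vector of an epoch. Let $f^b$ be, roughly, the same expectation given $i^*=b$. The regret per slot is then the left side of Eq. (3), so we need to bound $h=f^b-g$ in $L^3(p)$.

A round of length $L$ detects the part of $h$ that exceeds the bias $d/L$. Suppose the epoch yields information $V$ about $i^*$. Ignoring logarithms, it contains $H/L$ rounds of length $L$, which suggests
$$\sum_ip_i\,(|h_i|-Cd/L)_+^2\lesssim VL/H\qquad\text{for every }L.$$
Applying this to each coordinate at the length $L\approx d/|h_i|$ gives $\|h\|_{3,p}\lesssim d/H+\sqrt V$. The information sums to at most $\log N$ over all epochs, and $H\approx d/\bar\delta$ gives the theorem.

The obstacle is that rounds within an epoch are dependent. They may repeat the same information, so the plain conditional mean need not satisfy the displayed bound. We construct a reweighted conditional mean that lies in $\mathcal F$, is close to the plain one, and satisfies the bound at all lengths simultaneously. ∎

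### 2.4 Regret Lower Bound

**Theorem 3.** *Let $\delta=(d/T)^{1/3}$ if $2\le d\le T$, and $\delta=T^{-1/2}$ if $d=1$.*

*(a) Every admissible class has $Reg_d^*(T)\ge cT(\omega(\delta)-4\delta)/\log(2T)-1$.*

*(b) Every $\Delta$-nontrivial admissible class has $Reg_d^*(T)\ge c\Delta T\delta/\log(2T)-1$.*

*Proof Sketch of Theorem 3.* The true rewards are $f$ plus a random baseline with one Gaussian term for each dyadic interval. The adversary imitates another function $g$. A pull of arm $i$ creates a discrepancy $x=f_i-g_i$. The adversary stores it and releases it evenly over a later dyadic interval of length about $d/|x|$. The stored amount stays below $d$, so this can be done within the reward interval.

Each release only shifts one Gaussian term. Up to logarithms, the Kullback–Leibler divergence is $|x|^3/d$ per pull. Hence the player cannot distinguish $f$ from $g$ when $\|f-g\|_{3,p}$ is well below $(d/T)^{1/3}$, where $p$ is its average play under $g$. ∎

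## 3 Applications

### 3.1 Rates for Specific Classes

Theorem 1 reduces each problem to a static calculation.

**Theorem 4.** *Let $2\le d\le T$, with $T$ large.*

*(a) (Unrelated arms.) If $\mathcal F=[0,1]^N$, then $Reg_d^*(T)=\tilde\Theta(\min\{T,(dN)^{1/3}T^{2/3}\})$.*

*(b) (Hölder rewards.) Fix $\alpha>0$ and a dimension $\ell$. Let the arms be the grid of mesh $1/T$ in $[0,1]^\ell$. Let $\mathcal F$ consist of the $[0,1]$-valued rewards that equal a constant plus a function of $\alpha$-Hölder norm at most $1$. Then*
$$Reg_d^*(T)=\tilde\Theta\big(d^{\frac{\alpha}{3\alpha+\ell}}\,T^{\frac{2\alpha+\ell}{3\alpha+\ell}}\big).$$

*(c) (Linear rewards.) If the arms are points of $\mathbb R^k$ and the rewards are affine, then $Reg_d^*(T)=\tilde O(k^{1/2}d^{1/3}T^{2/3})$. For every large $k$, some set of $k^2$ arms has $Reg_d^*(T)=\tilde\Omega(\min\{T,k^{1/2}d^{1/3}T^{2/3}\})$.*

For fixed $d$, part (a) recovers the rate of Wan, Sun, and Zhang (2022). Without delay, $k$ unrelated arms and polynomially many arms in $\mathbb R^k$ have the same worst-case regret up to logarithms. Parts (a) and (c) show that the delay separates them.

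### 3.2 The Price of Delay and Switching Costs

The next result transfers any regret bound for the undelayed problem to the delayed one.

**Theorem 5.** *Let $\mathcal F$ be admissible and $n=\lfloor(T/d)^{2/3}\rfloor\ge2$. Then*
$$\frac{Reg_d^*(T)}T\le C\Lambda\log(2T)\Big(\frac{Reg_1^*(n)}n+\frac1{\sqrt n}\Big).$$
*In particular, if $Reg_1^*(n)=\tilde O(n^\rho)$ with $\rho\in[\frac12,1)$, then $Reg_d^*(T)=\tilde O(d^{2(1-\rho)/3}T^{(1+2\rho)/3})$.*

Let $Sw^*_d(T)$ be the minimax regret when feedback is immediate and each change of arm costs $d$.

**Theorem 6.** *Fix $d\ge2$ and $\rho\in(\frac12,1)$. For every large $T$, each of the following holds for some admissible class with at most $T^2$ arms.*

*(a) $Reg_1^*(t)=O(t^\rho\sqrt{\log T})$ for all $t$, and $Sw_d^*(T)=\tilde O(T^{1/(2-\rho)})$, but $Reg_d^*(T)=\tilde\Omega(T^{(1+2\rho)/3})$.*

*(b) $Reg_d^*(T)=\tilde O(T^{2/3})$, but $Sw_d^*(T)=\Omega(T^{3/4})$.*

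Part (a) shows that Theorem 5 is tight. Its two exponents differ by
$$\frac{1+2\rho}3-\frac1{2-\rho}=\frac{(2\rho-1)(1-\rho)}{3(2-\rho)}.$$
Among exponents in $[\frac12,1)$ they agree only at $\rho=\frac12$. This is the exponent of the classic MAB problem, which explains why the analogy gives the right rate there.

The reason for the separation is that a switch costs the same whatever it reveals. Under delay, the cost depends on the size of the signal. A weak signal needs a long round, while a strong signal on a nearly optimal arm is almost free.

**Remark 3.** The mini-batching argument in Theorem 2 of Wan, Sun, and Zhang (2022) applies the guarantee of an undelayed algorithm to the *observed* batch averages. This is valid for $\mathcal F=[0,1]^N$. In a structured class the observed averages may leave the class, and Theorem 6(a) shows that the conversion to $T^{1/(2-\rho)}$ does not hold in general.

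## 4 Conclusion

We have characterized the minimax regret of structured adversarial bandits with non-oblivious composite and anonymous feedback. The delay replaces the squared distance between reward functions by the cubed distance divided by $d$. This gives tight rates for standard classes and the worst-case price of delay, and it separates the model from switching costs.

Three questions remain. Our bounds differ by a factor of order $(\log N)^{1/3}\log^{5/3}T$, which matters when there are exponentially many arms. We do not know an efficient policy for general classes. Finally, we have not shown that the factor $d^2/d_0^2$ for underestimating the interval size is necessary.

---

# Appendix

Each section first proves its theorems and then the lemmas they use.

We use the minimax theorem of Sion (1958) in the following form. Let $X$ and $Y$ be convex subsets of Euclidean spaces, with $X$ compact. If $\Phi$ is continuous, convex in $x$ and concave in $y$, then $\min_x\sup_y\Phi=\sup_y\min_x\Phi$. In particular, if the minimizing player of a game has finitely many pure strategies, the value of the game is the supremum of the Bayes values over finitely supported priors.

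## A Proof of Theorem 2

Let $\bar\delta=\Lambda(d_0/T)^{1/3}$. If $\bar\delta>1$, then $\Lambda T\omega((d_0/T)^{1/3})\ge T$ by Eq. (2), and there is nothing to prove. So assume $\bar\delta\le1$. Let $\kappa=2\omega(\bar\delta)\ge\bar\delta$, and let $H=2^{J-1}$ be the power of two with $d_0/2<H\bar\delta\le d_0$. Then
$$1\le H\le T\bar\delta^2/\Lambda^3\le T\min\{1,\kappa\}.$$

**Lemma 1.** *For every distribution $q$ on the arms, some distribution $p$ satisfies Eq. (3).*

Fix a finitely supported prior on deterministic adversaries $\mathcal A$. Each adversary has its own interval size, so $d$ is now a random variable. Run DRS, and consider one epoch, with slots numbered $1,\dots,H$.

Until we sum over epochs, everything is conditioned on the records of earlier epochs. Let $\bar s$ be the average of $s(t)$ over the epoch, and let $g=\mathbb E\bar s\in\mathcal F$. Let $\mathcal D$ be the records of the epoch, and let $\mathrm{MI}$ denote mutual information.

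**Lemma 2.** *For each arm $b$ with $q_b>0$ there are $f^b\in\mathcal F$ and numbers $V_b\ge0$, $D_b\ge1$ such that:*

*(i) $\sum_bq_bV_b\le\frac12\mathrm{MI}(i^*;\mathcal D)$ and $\sum_bq_bD_b^2\le\mathbb Ed^2$;*

*(ii) $\|\mathbb E[\bar s\mid i^*=b]-f^b\|_\infty\le8\sqrt{JV_b}$;*

*(iii) $\|f^b-g\|_{3,p}\le15\,(D_b/H+J\sqrt{V_b})$.*

Put $V=\sum_bq_bV_b$. Each pull in the epoch has law $p$ and is independent of $\mathcal A$. By Lemma 2 and Eq. (3), the expected regret per slot is
$$\begin{aligned}\sum_bq_b\,\mathbb E[\bar s_b\mid i^*=b]-\langle p,g\rangle&\le8\sqrt{JV}+3\kappa+\frac{C\kappa}{\bar\delta^2}\Big(\frac{\mathbb Ed^2}{H^2}+J^2V\Big)\\&\le C\kappa\Big(1+\frac{\mathbb Ed^2}{d_0^2}+\frac{J^2\,\mathrm{MI}(i^*;\mathcal D)}{\bar\delta^2}\Big).\end{aligned}$$
The second step uses $\sqrt{JV}\le\bar\delta+JV/\bar\delta\le\kappa(1+J^2V/\bar\delta^2)$.

Now take expectations over the earlier records and sum over epochs. By the chain rule, the information terms sum to at most $\log N$. The slots after the last epoch cost at most $H\le\kappa T$. Hence the Bayes regret is at most
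$$C\kappa\Big(T+T\,\frac{\mathbb Ed^2}{d_0^2}+\frac{HJ^2\log N}{\bar\delta^2}\Big).$$
Since $J\le\log_2(2T)$, the last term in the bracket is at most $TJ^2\log N/\Lambda^3\le CT$. So the Bayes regret is at most $\mathbb E[K(d)]$, where $K(d)\triangleq C\kappa T(1+d^2/d_0^2)$.

It remains to remove the prior. Consider the deterministic rules that choose the length and arm of the next round from the previous records. There are finitely many, because the only observation in a record is one bit. For each prior, DRS is a mixture of these rules.

Let such a rule play against a deterministic adversary, with payoff equal to the expected regret minus $K(d)$. We have shown that every finitely supported prior has Bayes value at most $0$. By the minimax theorem, one mixture of rules has regret at most $K(d)$ against every deterministic adversary. By averaging, the same holds against randomized adversaries. Finally, $\kappa\le2\Lambda\,\omega((d_0/T)^{1/3})$ by Eq. (2). ∎

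### A.1 Proof of Lemma 1

Fix $g\in\mathcal F$. For each $j\ge0$, apply the definition of $\omega(\bar\delta)<\kappa$ to $4^{-j}g\in\mathcal F$, with alternatives of the form $4^{-j}f$. This gives a distribution $p^{(j)}$ such that, for all $f\in\mathcal F$,
$$\|f-g\|_{3,p^{(j)}}\le4^j\bar\delta\quad\Longrightarrow\quad\max_if_i-\langle p^{(j)},g\rangle\le4^j\kappa.\tag{4}$$
Let $p^g=\frac78\sum_{j\ge0}8^{-j}p^{(j)}$. Taking $f=g$ in Eq. (4) gives
$$\max_ig_i-\langle p^g,g\rangle\le\tfrac78\sum_j2^{-j}\kappa\le2\kappa.$$

Now let $f\in\mathcal F$ and $\varepsilon=\max_if_i-\max_ig_i$. If $\varepsilon>\kappa$, choose $j$ with $4^j\kappa<\varepsilon\le4^{j+1}\kappa$. The conclusion of Eq. (4) fails for this $j$, so $\|f-g\|_{3,p^{(j)}}>4^j\bar\delta$. Therefore
$$\|f-g\|_{3,p^g}^2\ge(\tfrac788^{-j})^{2/3}\,16^j\bar\delta^2\ge\tfrac45\,4^j\bar\delta^2\ge\frac{\varepsilon\bar\delta^2}{5\kappa}.$$
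Whether or not $\varepsilon>\kappa$, we obtain
$$\max_if_i-\langle p^g,g\rangle\le3\kappa+5\kappa\bar\delta^{-2}\|f-g\|^2_{3,p^g}.\tag{5}$$

To remove the dependence on $g$, consider
$$\Phi(p;g,f^1,\dots,f^N)=\sum_bq_b\big(f_b^b-5\kappa\bar\delta^{-2}\|f^b-g\|_{3,p}^2\big)-\langle p,g\rangle.$$
This function is continuous, and it is concave on $\mathcal F^{N+1}$. It is convex in $p$, because $\|h\|_{3,p}^2$ is the $2/3$ power of a linear function of $p$. Eq. (5) gives $\sup\min_p\Phi\le3\kappa$. By the minimax theorem, $\min_p\sup\Phi\le3\kappa$. ∎

### A.2 Proof of Lemma 2

**Step 1: an auxiliary test.** Draw a fair bit $\theta$ and an arm $i'\sim q$, independently of each other and of the game. Let $B=i^*$ if $\theta=1$, and $B=i'$ if $\theta=0$. Then $B$ has law $q$ and is independent of $\theta$.

Let $\mathcal G_t$ be generated by the records of the rounds of this epoch that end by slot $t$. Define
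$$\pi_t=\Pr[\theta=1\mid B,\mathcal G_t],\qquad V_b=\mathbb E[(\pi_H-\tfrac12)^2\mid B=b],\qquad D_b=\mathbb E[d\mid B=b].$$
The pair $(\theta,B)$ is independent of $\mathcal D$ given $i^*$. By Pinsker's inequality and data processing,
$$2\sum_bq_bV_b\le\mathrm{MI}(\theta;\mathcal D\mid B)\le\mathrm{MI}(\theta,B;\mathcal D)\le\mathrm{MI}(i^*;\mathcal D).$$
Together with Jensen's inequality for $D_b$, this proves (i).

From now on we fix $b$, and all probabilities and expectations are also conditioned on $B=b$. Then $\pi_t$ is a martingale with $\pi_0=\frac12$. Given $\theta=1$, the adversary has its posterior law conditioned on $i^*=b$. Given $\theta=0$, it has its posterior law, so $\mathbb E[\bar s\mid\theta=0]=g$. The halving coins and the arms drawn in the epoch remain independent of $(\mathcal A,\theta)$.

**Step 2: the random partition.** For a dyadic interval $I=(u,v]$, let $X_I$ indicate that $I$ is a round. Write $X_t=X_{\{t\}}$. We claim that there is a $\mathcal G_u$-measurable variable $\lambda_I$ with
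$$\mathbb E[X_I\mid\mathcal G_u,\mathcal A,\theta]=\mathbb E[X_t\mid\mathcal G_u,\mathcal A,\theta]=\lambda_I\quad\text{for all }t\in I,\qquad\mathbb E\lambda_I=\frac1J.\tag{6}$$
Whether a round ends at $u$ is determined by $\mathcal G_u$. If $u>0$ and no round ends at $u$, then $I$ lies strictly inside a round, and we take $\lambda_I=0$.

Otherwise, Play is called on $I$ exactly when all larger dyadic intervals starting at $u+1$ are halved. The coins of intervals starting after $u$ are independent of $(\mathcal G_u,\mathcal A,\theta)$. Let $|I|=2^k$. Once Play is called on $I$, the interval $I$ becomes a round with probability $\frac1{k+1}$. A given slot of $I$ becomes a round with probability $\prod_{j=1}^k\frac j{j+1}=\frac1{k+1}$ as well. This proves the first part of Eq. (6). For the second, $\mathbb EX_I=\frac1{k+1}\prod_{j=k+1}^{J-1}\frac j{j+1}=\frac1J$.

**Step 3: the function $f^b$.** Let $\phi(\pi)=\min\{2,1/\pi\}$ and $\psi_t=\phi(\pi_t)(\theta-\pi_t)$. Checking the cases $\theta=0$ and $\theta=1$ gives
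$$|\psi_t|\le2,\qquad1-\theta+\psi_t\ge0,\qquad|\psi_t-\psi_u|\le4|\pi_t-\pi_u|.$$
Moreover $\psi_0=2\theta-1$ and $\mathbb E[\psi_t\mid\mathcal G_t]=0$. Define
$$f^b\triangleq\frac{2J}H\sum_{t=1}^H\mathbb E\big[X_t(1-\theta+\psi_{t-1})\,s(t)\big].$$
The weights are nonnegative. They have total mass one, since $\mathbb E[X_t(1-\theta)]=\frac1{2J}$ and, by Eq. (6), $\mathbb E[X_t\psi_{t-1}]=\mathbb E[\lambda_{\{t\}}\psi_{t-1}]=0$. So $f^b\in\mathcal F$ by convexity.

The terms with $1-\theta$ sum to $g$. Hence
$$h\triangleq f^b-g=\frac{2J}H\sum_{t=1}^H\mathbb E[X_t\psi_{t-1}s(t)].$$

**Step 4: decomposition at one length.** Fix $L\in\{1,2,4,\dots,H\}$. For each dyadic $I=(u,v]$ of length $L$, define
$$U_I=\frac{2J}L\sum_{t\in I}\mathbb E[X_t(\psi_{t-1}-\psi_u)s(t)],\qquad W_I=2J\,\mathbb E[\lambda_I\psi_us(I)],\qquad V_I=\mathbb E(\pi_v-\pi_u)^2.$$
By Eq. (6), $h=\frac LH\sum_I(U_I+W_I)$. Since $\pi_t$ is a martingale, $\sum_IV_I=V_b$, and $\mathbb E(\pi_{t-1}-\pi_u)^2\le V_I$ for $t\in I$. The Cauchy–Schwarz inequality and $\mathbb EX_t=1/J$ then give
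$$\|U_I\|_\infty\le8\sqrt{JV_I}.\tag{7}$$
For $L=H$ we have $\lambda_I=1/J$ and $W_I=2\,\mathbb E[(2\theta-1)\bar s]=\mathbb E[\bar s\mid\theta=1]-g$. So Eq. (7) proves (ii).

**Step 5: what a round reveals.** Fix $I$ and an arm $i$ with $p_i>0$. Let $A_i$ indicate that $I$ is a round with arm $i$, and let $Y$ be the bit recorded in that case. We have $\mathbb E[A_i\mid\mathcal G_u,\mathcal A,\theta]=\lambda_Ip_i$, so
$$W_{I,i}=\frac{2J}{p_i}\,\mathbb E[A_i\psi_us_i(I)].$$
By Eq. (1), the mean of $Y$ given $\mathcal G_u,\mathcal A,\theta$ and $A_i=1$ is within $d/L$ of $s_i(I)$. Also, $A_i$ has mean $p_i/J$ and is independent of $d$. Therefore
$$|W_{I,i}|\le\frac{4D_b}L+\frac{2J}{p_i}\big|\mathbb E[A_iY\psi_u]\big|.$$
The variable $A_iY\phi(\pi_u)$ is $\mathcal G_v$-measurable, so we may replace $\theta$ by $\pi_v$ in the last expectation:
$$\big|\mathbb E[A_iY\psi_u]\big|=\big|\mathbb E[A_iY\phi(\pi_u)(\pi_v-\pi_u)]\big|\le2\sqrt{\frac{p_i}J}\,\sqrt{\mathbb E[A_i(\pi_v-\pi_u)^2]}.$$
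Since $\sum_iA_i\le1$, it follows that $\|(|W_I|-4D_b/L)_+\|_{2,p}\le4\sqrt{JV_I}$.

Combine this with Eq. (7), the triangle inequality and the Cauchy–Schwarz inequality. For every dyadic $L\le H$,
$$\big\|(|h|-4D_b/L)_+\big\|_{2,p}\le\frac LH\sum_I12\sqrt{JV_I}\le12\sqrt{JV_bL/H}.\tag{8}$$

**Step 6: from squares to cubes.** Every $x\in[0,1]$ satisfies
$$x^3\le\Big(\frac{8D_b}H\Big)^3+\sum_{L}\frac{64D_b}L\Big(x-\frac{4D_b}L\Big)_+^2,\tag{9}$$
where $L$ ranges over the $J$ dyadic lengths. This is clear if $x\le8D_b/H$. Otherwise, take the smallest $L$ with $x\ge8D_b/L$. Since $x\le1\le D_b$, we have $L\ge2$, and so $x<16D_b/L$. Also $x-4D_b/L\ge x/2$. The term for this $L$ is therefore at least $x^3$.

Apply Eq. (9) with $x=|h_i|$, average over $i\sim p$, and use Eq. (8):
$$\|h\|_{3,p}^3\le512\Big(\frac{D_b}H\Big)^3+9216\,\frac{D_b}H\,J^2V_b\le15^3\Big(\frac{D_b}H+J\sqrt{V_b}\Big)^3.$$
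This proves (iii). ∎

## B Proof of Theorem 3

Fix a policy whose regret is at most $R$ against all adversaries with interval size $d$. Let $\eta=1/120$ and $\delta_1=c_1\delta/\log(2T)$, where $c_1\le\eta$ is a sufficiently small absolute constant.

**Lemma 3.** *For all $f,g\in\mathcal F\cap[0,\eta]^N$ there is a distribution $P_{f,g}$ on sequences of $T$ pulls, with the following properties.*

*(i) Under $P_{f,g}$, $\ \mathbb E\sum_t\Delta_f(a(t))\le R+1$.*

*(ii) Let $p_i=\frac1T\sum_tP_{g,g}[a(t)=i]$. If $\|f-g\|_{3,p}\le\delta_1$, then $P_{f,g}$ and $P_{g,g}$ are within $1/4$ in total variation.*

**Part (a).** Fix $g\in\mathcal F$, and let $p$ be the average play under $P_{\eta g,\eta g}$. Put $\varepsilon=(R+1)/(\eta T)$. By (i), $\max_ig_i-\langle p,g\rangle\le\varepsilon$.

Let $f\in\mathcal F$ satisfy $\|f-g\|_{3,p}\le\delta_1$, and consider the two events
$$\frac1T\sum_t\Delta_f(a(t))\le4\varepsilon,\qquad\frac1T\sum_t|f_{a(t)}-g_{a(t)}|\le4\delta_1.$$
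By (i) and Markov's inequality, the first has probability at least $3/4$ under $P_{\eta f,\eta g}$. By (ii), it has probability at least $1/2$ under $P_{\eta g,\eta g}$. The second has probability at least $3/4$ under $P_{\eta g,\eta g}$, because $\|f-g\|_{1,p}\le\delta_1$.

Hence some sequence of pulls satisfies both, which implies $\max_if_i\le\max_ig_i+4\varepsilon+4\delta_1$. As $g$ and $f$ were arbitrary, $\omega(\delta_1)\le5\varepsilon+4\delta_1$. By Eq. (2),
$$R+1\ge\frac{\eta T}5\big(\omega(\delta_1)-4\delta_1\big)\ge\frac{\eta T}5\cdot\frac{\delta_1}\delta\,\big(\omega(\delta)-4\delta\big).$$

**Part (b).** Let $f,f'$ witness nontriviality. By (ii), both $P_{\delta_1f,0}$ and $P_{\delta_1f',0}$ are within $1/4$ of $P_{0,0}$, and hence within $1/2$ of each other. On every sequence of pulls, the regrets for $\delta_1f$ and $\delta_1f'$ are nonnegative and sum to at least $\delta_1\Delta T$. So (i) gives $2(R+1)\ge\delta_1\Delta T/2$. ∎

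### B.1 Proof of Lemma 3

We first treat $d\ge2$. Set
$$m=\lceil\log_2T\rceil,\qquad\sigma^2=\frac1{128\,m\log(2T^2)},\qquad\beta=\frac d{24m}.$$
In this proof, $I$ ranges over the dyadic intervals of lengths $1,2,\dots,2^{m-1}$ that meet $\{1,\dots,T\}$.

**The rewards.** Draw independent $\xi_I\sim\mathcal N(0,\sigma^2)$, and let
$$z(t)=\frac12+\sum_{I\ni t}\xi_I,\qquad s(t)=f+z(t)\mathbf 1.$$
Let $\mathcal E$ be the event that $|z(t)-\frac12|\le\frac18$ for all $t\le T$. A Gaussian tail bound and a union bound give $\Pr[\mathcal E]\ge1-1/T$. On $\mathcal E$, every $s(t)$ belongs to $\mathcal F$.

**Storing and releasing the discrepancy.** Let $h_t=f_{a(t)}-g_{a(t)}$, so $|h_t|\le\eta$. Assign each slot $t$ a level:

- level $0$ if $|h_t|>\beta/2$;
- level $k\in\{1,\dots,m-1\}$ if $\beta2^{-k-1}<|h_t|\le\beta2^{-k}$;
- level $m$ if $|h_t|\le\beta2^{-m}$.

For $I=\{t\}$, let $u_I=h_t$ if $t$ has level $0$, and $u_I=0$ otherwise. For $|I|=2^k$ with $k\ge1$, let $I^-$ be the preceding dyadic interval of the same length (empty for the first one), and set
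$$u_I=2^{-k}\sum_{t\in I^-\text{ of level }k}h_t.$$
Thus level $0$ is released at once, level $k$ is released over the next interval of length $2^k$, and level $m$ is never released.

Define
$$e(t)=h_t-\sum_{I\ni t}u_I,\qquad Q(t)=\sum_{t'\le t}e(t'),$$
with $Q(t)=0$ for $t\le0$. Both depend only on $a(1),\dots,a(t)$. We claim that
$$|Q(t)|\le m\beta\le\frac{d-1}{12},\qquad|e(t)|\le5\eta.\tag{10}$$

For the first bound, let $1\le k<m$, and let $t$ be the $j$-th slot of an interval $I$ of length $2^k$. The contribution of level $k$ to $Q(t)$ is $(2^k-j)u_I$ plus at most $j$ values $h_{t'}$ of level $k$. These are at most $2^k$ terms of size at most $\beta2^{-k}$, so the contribution is at most $\beta$ in absolute value. Level $m$ contributes at most $T\beta2^{-m}\le\beta$, and level $0$ contributes nothing.

For the second bound, note that level $0$ cancels in $e(t)$. For $|I|=2^k\ge2$ we have $|u_I|\le\beta2^{-k}$, and $u_I=0$ unless $\beta2^{-k}<2\eta$. Summing the geometric series gives $|e(t)|\le\eta+4\eta$.

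**The splitting.** Let
$$x(t)\triangleq s_{a(t)}(t)-e(t)=\frac12+g_{a(t)}+\sum_{I\ni t}(\xi_I+u_I).$$
For $0\le\tau\le d-1$, define
$$w_\tau=\frac1{12d}+\frac{\mathbb I[\tau=0]+\mathbb I[\tau=d-1]}{12},\qquad y_\tau(t)=\frac{Q(t)\,\mathbb I[\tau\ge1]-Q(t-1)\,\mathbb I[\tau\le d-2]}{d-1}.$$
The adversary uses
$$r_{a(t),\tau}(t)=\big(x(t)-\tfrac14\big)\,\mathbb I[\tau=0]+w_\tau+y_\tau(t).$$
It computes the vector of each arm $i$ by setting $a(t)=i$ in these formulas, which requires only the earlier pulls.

Since $\sum_\tau w_\tau=\frac14$ and $\sum_\tau y_\tau(t)=e(t)$, the parts sum to $s_{a(t)}(t)$. On $\mathcal E$ they are nonnegative, because Eq. (10) gives:

- $x(t)\ge\frac38-5\eta\ge\frac14$;
- $|y_\tau(t)|\le\frac1{12}$ for $\tau\in\{0,d-1\}$;
- $|y_\tau(t)|=|e(t)|/(d-1)\le10\eta/d=\frac1{12d}$ for the other $\tau$.

The $y$ terms arriving in any slot cancel:
$$(d-1)\sum_{\tau=0}^{d-1}y_\tau(t-\tau)=\sum_{\tau=1}^{d-1}Q(t-\tau)-\sum_{\tau=0}^{d-2}Q(t-\tau-1)=0.$$
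Hence the player observes
$$Z(t)=g_{a(t)}+\sum_{I\ni t}(\xi_I+u_I)+\frac14+\sum_{\tau<\min\{d,t\}}w_\tau.\tag{11}$$

**Proof of (i).** Extend the policy arbitrarily to all real observations. Let $P_{f,g}$ be the law of its pulls when it is fed Eq. (11), whether or not $\mathcal E$ holds.

The event $\mathcal E$ is known before the game. So a valid adversary can use the construction on $\mathcal E$ and zero rewards otherwise. The regret against it is $\mathbb E[\mathbb I[\mathcal E]\sum_t\Delta_f(a(t))]$, which is at most $R$. The complement of $\mathcal E$ adds at most $T\cdot\frac1T=1$ to the expectation in (i).

**Proof of (ii).** Let $\zeta_I=\xi_I+u_I$. By Eq. (11), the pulls are a function of the player's random seed and of $(\zeta_I)$, and this function does not depend on $f$.

Reveal the seed, and then the $\zeta_I$ in order of their first slots. If $I$ starts at $t$, then $u_I$ depends only on $a(1),\dots,a(t)$, which are determined by what was revealed earlier. So $\zeta_I$ has conditional law $\mathcal N(u_I,\sigma^2)$ in the construction for $(f,g)$, and $\mathcal N(0,\sigma^2)$ in the construction for $(g,g)$. By the chain rule and data processing,
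$$\mathrm{KL}(P_{g,g}\,\|\,P_{f,g})\le\frac1{2\sigma^2}\,\mathbb E_{g,g}\sum_Iu_I^2,\tag{12}$$
where $u_I$ is computed from the pulls using $f-g$.

A slot of level $k<m$ enters at most one $u_I$. By Jensen's inequality, $u_I^2$ is at most the sum of $2^{-k}h_t^2$ over the slots that enter it. Such a slot has $2^{-k}<2|h_t|/\beta$. Hence $\sum_Iu_I^2\le\frac2\beta\sum_t|h_t|^3$, and
$$\mathrm{KL}(P_{g,g}\,\|\,P_{f,g})\le\frac{T\,\|f-g\|_{3,p}^3}{\beta\sigma^2}\le\frac{C\,T\delta_1^3\log^3(2T)}d=Cc_1^3.$$
For small $c_1$ this is at most $1/8$, and Pinsker's inequality gives (ii).

**The case $d=1$.** Use the same rewards and deliver them at once. Then $Z(t)=\frac12+g_{a(t)}+\sum_{I\ni t}(\xi_I+u_I)$, with $u_{\{t\}}=h_t$ and all other $u_I=0$. The proofs of (i) and Eq. (12) are unchanged. The divergence is at most $T\|f-g\|_{2,p}^2/(2\sigma^2)\le T\delta_1^2/(2\sigma^2)\le Cc_1^2$, which again gives (ii). ∎

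## C Proofs of Theorems 4–6

We use one upper bound and one lower bound on the modulus.

**Lemma 4.** *Suppose the arms are partitioned into $M$ cells. Suppose each cell has a linear space of functions, of dimension at most $k$, that approximates every $f\in\mathcal F$ on the cell with uniform error at most $\varepsilon_0$. Then*
$$\omega(\delta)\le4\sqrt k\,\varepsilon_0+2\sqrt k\,M^{1/3}\delta.$$

**Lemma 5.** *Suppose $\frac12\mathbf 1+h^1,\dots,\frac12\mathbf 1+h^M\in\mathcal F$, with $\max_ih_i^j\ge x$ for all $j$ and $\frac1M\sum_j|h_i^j|^3\le\delta^3$ for all $i$. Then $\omega(\delta)\ge x$.*

Throughout this section, $\delta=(d/T)^{1/3}$.

### C.1 Proof of Theorem 4

Each class used for a lower bound below contains functions $f$ and $\mathbf 1-f$ whose range has constant length. It is therefore $\Delta$-nontrivial for a constant $\Delta$. By Theorem 1 and Remark 1, it suffices to estimate $\omega(\delta)$.

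**(a)** Lemma 4 with singleton cells gives $\omega(\delta)\le2N^{1/3}\delta$. In Lemma 5, let $h^j$ equal $x=\min\{\frac12,N^{1/3}\delta\}$ at arm $j$ and $0$ elsewhere. This gives $\omega(\delta)\ge x$.

**(b)** Here constants may depend on $\alpha$ and $\ell$. Divide $[0,1]^\ell$ into $M\asymp\delta^{-3\ell/(3\alpha+\ell)}$ equal cubes. Taylor polynomials give $k=O(1)$ and $\varepsilon_0=O(M^{-\alpha/\ell})$ in Lemma 4. So $\omega(\delta)=O(\delta^{3\alpha/(3\alpha+\ell)})$.

For the lower bound, place in each cube a smooth bump of height $x=cM^{-\alpha/\ell}$ centered at a grid point. This is possible because the side length is $\Omega(T^{-1/(3\alpha+\ell)})$, which is much larger than the mesh. The supports are disjoint and $x^3/M\le\delta^3$ for small $c$. Lemma 5 gives $\omega(\delta)=\Omega(\delta^{3\alpha/(3\alpha+\ell)})$.

**(c)** Lemma 4 with one cell gives $\omega(\delta)\le2\sqrt{k+1}\,\delta$.

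For the lower bound we use nearly orthogonal vectors, as in lower bounds for misspecified linear bandits (Lattimore, Szepesvári, and Weisz 2020). There are $N=k^2$ unit vectors $v_i\in\mathbb R^k$ with
$$|\langle v_i,v_j\rangle|\le\mu\triangleq\sqrt{10(\log k)/k}\qquad\text{for }i\ne j.$$
Indeed, for normalized random sign vectors each pair fails with probability at most $2k^{-5}$, by Hoeffding's inequality. For $\varepsilon\le\frac12$, define the admissible class
$$\mathcal F_{k,\varepsilon}=\{i\mapsto z_0+\langle z,v_i\rangle:\ z_0\in\mathbb R,\ \|z\|_2\le\varepsilon\}\cap[0,1]^N.$$
Take $h_i^j=x\langle v_j,v_i\rangle$ with $x=\min\{\varepsilon,\delta/(2\mu)\}$. Then $\frac1N\sum_j|h_i^j|^3\le x^3(N^{-1}+\mu^3)\le2x^3\mu^3\le\delta^3$. By Lemma 5, the modulus of $\mathcal F_{k,\varepsilon}$ satisfies
$$\omega(\delta)\ge\min\{\varepsilon,\ \delta/(2\mu)\}.\tag{13}$$
Taking $\varepsilon=\frac12$ completes the proof. ∎

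### C.2 Proof of Theorem 5

Apply Theorem 3(a) with interval size $1$ and horizon $n$. It gives
$$\omega(n^{-1/2})\le\frac4{\sqrt n}+C\log(2n)\,\frac{Reg_1^*(n)+1}n.$$
Since $\delta\le n^{-1/2}$, the same bound holds for $\omega(\delta)$. Now apply Theorem 2 with $d_0=d$. ∎

### C.3 Proof of Theorem 6

**(a)** Let $n=(T/d)^{2/3}=\delta^{-2}$. Take $\mathcal F_{k,\varepsilon}$ with $k=\lceil n^{2\rho-1}\rceil$ and $\varepsilon=n^{\rho-1}/2$. By Eq. (13), $\omega(\delta)=\tilde\Omega(n^{\rho-1})$. Since $\rho>\frac12$, this exceeds $8\delta$ for large $T$. Theorem 1 gives $Reg_d^*(T)=\tilde\Omega(T^{(1+2\rho)/3})$.

Bubeck, Cesa-Bianchi, and Kakade (2012, Theorem 4) show that undelayed adversarial linear bandits with $N$ arms in dimension $k'$ and losses in $[-1,1]$ have regret $O(\sqrt{k't\log N})$ in $t$ slots. We apply this with $k'=k+1$. Since any two arms differ by at most $2\varepsilon$,
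$$Reg_1^*(t)\le\min\{2\varepsilon t,\ C\sqrt{kt\log k}\}=O(t^\rho\sqrt{\log T}).$$
Here we use the first bound for $t\le n$ and the second for $t>n$.

With switching costs and immediate feedback, run the undelayed policy on batches of $L$ slots. The batch averages are observed exactly and lie in the class by convexity. So $Sw_d^*(T)\le\tilde O(L(T/L)^\rho)+dT/L+L$. Take $L=\lceil T^{(1-\rho)/(2-\rho)}\rceil$.

**(b)** Let $K=\lceil(T/d)^{3/4}\rceil$ and $\varepsilon=K^{-1/3}$. The arms are the pairs $(i,j)\in\{1,\dots,K\}^2$. Let $\mathcal F$ consist of the $[0,1]$-valued functions
$$f(i,j)=z_0+\tfrac12(\varepsilon x_i-x_j),\qquad z_0\in\mathbb R,\quad x\ge0,\quad\textstyle\sum_jx_j\le1.$$
This class is admissible.

*Upper bound under delay.* Let $g$ have parameter $\bar x$. Choose $\bar\imath\in\arg\max_i\bar x_i$, and let $p$ be uniform on the arms $(\bar\imath,j)$. Suppose $f$ has parameter $x$ and $\|f-g\|_{3,p}\le\delta$. Then $|f-g|\le K^{1/3}\delta$ on each of these arms. So any two coordinates of $x-\bar x$ differ by at most $4K^{1/3}\delta$, and hence $\max_ix_i-x_{\bar\imath}\le4K^{1/3}\delta$. It follows that
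$$\max f-\langle p,g\rangle\le\max f-\langle p,f\rangle+\delta\le2\varepsilon K^{1/3}\delta+\frac1{2K}+\delta\le4\delta.$$
So $\omega(\delta)\le4\delta$, and Theorem 1 gives $Reg_d^*(T)=\tilde O(d^{1/3}T^{2/3})$.

*Lower bound under switching costs.* Draw $j^*$ uniformly. In every slot, use the rewards
$$f(i,j)=\tfrac12+\tfrac12\big(\varepsilon\,\mathbb I[i=j^*]-\mathbb I[j=j^*]\big).$$
It suffices to consider a deterministic player. List the first $\lfloor K/4\rfloor$ distinct arms it pulls when every observation is $\frac12$, or all of them if there are fewer. With probability at least $\frac12$, no listed arm has $j^*$ as a coordinate.

On this event there are two possibilities. Either the player pulls only listed arms and has regret $\varepsilon T/2$, or it switches at least $\lfloor K/4\rfloor$ times. Therefore
$$Sw_d^*(T)\ge\tfrac12\min\{\varepsilon T/2,\ d\lfloor K/4\rfloor\}=\Omega(d^{1/4}T^{3/4}).\qquad∎$$

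### C.4 Proof of Lemma 4

We adapt the Thompson sampling argument of Russo and Van Roy (2016). Let $a=\sqrt k\,M^{1/3}$ and fix $g\in\mathcal F$. It suffices to show that
$$\min_p\sup_{f\in\mathcal F}\Big[\max_if_i-\langle p,g\rangle-a\delta^{-2}\|f-g\|_{3,p}^3\Big]\le4\sqrt k\,\varepsilon_0+a\delta.\tag{14}$$
The bracket is affine in $p$. By the minimax theorem, we may draw $f$ from a finitely supported prior and let $p$ depend on the prior. Let $b$ be a maximizer of $f$, let $p$ be the law of $b$, and put $h=f-g$. The expected bracket is $\mathbb Eh_b-a\delta^{-2}X^3$, where $X^3=\mathbb E\|h\|_{3,p}^3$.

For a cell $S$ with $p(S)>0$, let $p^S$ be $p$ conditioned on $S$, and let $x_S^3=\mathbb E[\|h\|_{3,p^S}^3\mid b\in S]$. On $S$, the function $h$ is within $2\varepsilon_0$ of some $h'$ in the linear space of the cell.

Let $(e_j)$ be an orthonormal basis of the image of this space in $L^2(p^S)$. For $b\in S$ we have $|h'_b|\le\|h'\|_{2,p^S}(\sum_je_j(b)^2)^{1/2}$, and $\mathbb E[\sum_je_j(b)^2\mid b\in S]\le k$. The Cauchy–Schwarz inequality gives
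$$\mathbb E[h_b\mid b\in S]\le2\varepsilon_0+\sqrt k\,(x_S+2\varepsilon_0).$$
Moreover $X^3\ge\sum_Sp(S)^2x_S^3$. By Hölder's inequality,
$$\sum_Sp(S)x_S\le\Big(\sum_Sp(S)^2x_S^3\Big)^{1/3}\Big(\sum_S\sqrt{p(S)}\Big)^{2/3}\le M^{1/3}X.$$
Thus $\mathbb Eh_b\le4\sqrt k\,\varepsilon_0+aX$. Since $X-\delta^{-2}X^3\le\delta$ for all $X\ge0$, Eq. (14) follows. ∎

### C.5 Proof of Lemma 5

Take $g=\frac12\mathbf 1$. For any $p$, the average of $\|h^j\|_{3,p}^3$ over $j$ is at most $\delta^3$. So some $f=g+h^j$ satisfies $\|f-g\|_{3,p}\le\delta$, and this $f$ has $\max_if_i-\langle p,g\rangle\ge x$. ∎
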